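# The maximum principle and convexification: a short proof of the corrected relaxability theorem

Claude

*Autonomous unpublished manuscript*

A theorem of Raitums (1994) asserts that an optimal control problem is relaxable via convexification if certain auxiliary problems have solutions satisfying the integral maximum principle. We show by a scalar example that the theorem is false under its printed assumptions. Its published proof tacitly takes a remainder term to be uniform in the perturbation. With this uniformity added, and nothing else, we give a short elementary proof. We also show that the uniformity can be dropped if all solutions of the auxiliary problems satisfy the maximum principle and small perturbations produce minimizers jointly in the control and the convexification parameter.

## 1. Introduction

Passing to the convex hull of the admissible operators and functionals is a classical way to obtain the maximum principle, see Warga (1972). It works when the passage preserves the price of the problem. A converse was stated in Theorem 2.1 and Corollary 2.1 of Raitums (1994), see also Raitums (1993): the maximum principle for a family of auxiliary problems forces the two prices to coincide. We know of no later proof of this statement.

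The statement cannot be proved as printed, since Example 3.1 below refutes both the theorem and its corollary. The published argument lets a perturbation tend to zero while keeping fixed a remainder that depends on it. In Theorem 2.1 we make this step a hypothesis, so our theorem falls short of the printed one but covers every case in which that argument is valid. The hypothesis is a weak form of the equidifferentiability used for envelope theorems by Milgrom and Segal (2002).

Our proof keeps two ideas of Raitums: the value function, and the averaging of the maximum principle. It needs neither the perturbed value functions nor the monotonicity criterion for Dini derivatives. One inequality at one point is enough, and the point is chosen as in the usual proof of the mean value inequality, see Dieudonné (1960). Theorem 2.2 then dispenses with remainders altogether, under a joint attainment assumption and the maximum principle for all solutions. It applies Fermat's rule to a quotient, a device familiar from Flett (1958). Section 3 contains the counterexample and verifies the uniformity for coercive linear equations with quadratic costs.

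## 2. The abstract problem

Let $W$ be a real Banach space, with pairing $\langle\cdot,\cdot\rangle$ between $W^*$ and $W$. Let $\mathcal A$ be a nonempty set of pairs $a=(A,I)$, where $A:W\to W^*$ and $I:W\to\mathbb R$, and let $co\mathcal A$ be its convex hull. Let $\mathcal Z$ be a set of real functionals on $\mathcal A$ containing $0$. We write $|\ell|<\varepsilon$ if $|\ell(a)|<\varepsilon$ for all $a\in\mathcal A$.

Assumptions 1°–5° below are those of Raitums (1994), in shorter notation.

1°. For $(A,I)\in\mathcal A$, both $A$ and $I$ are continuous and Gateaux differentiable on $W$.

2°. For $(A,I)\in co\mathcal A$, the equation $Au=0$ has exactly one solution $u(A)$.

3°. For $(A,I)\in co\mathcal A$, exactly one $w=w(A,I)\in W$ satisfies
$$\langle A'(u(A))v,w\rangle=\langle I'(u(A)),v\rangle\quad\forall v\in W.$$

DEFINITION 2.1 *Put $F(a)=I(u(A))$. The prices of the original problem $P\mathcal A$ and of the convexified problem $Pco\mathcal A$ are*
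$$m=\inf_{\mathcal A}F\qquad\text{and}\qquad\inf_{co\mathcal A}F.$$
*The problem $P\mathcal A$ is relaxable if they are equal, that is, if $F(a_0)\ge m$ for every $a_0\in co\mathcal A$.*

For a fixed $a_0\in co\mathcal A$ and for $a\in\mathcal A$, $\lambda\in[0,1]$, put
$$\psi_a(\lambda)=F(a_0+\lambda(a-a_0)).$$
Let $u,w$ be the state and the adjoint state of the pair $a_0+\lambda(a-a_0)$, given by 2° and 3°. They define the affine function
$$L_{a,\lambda}(b)=\tilde I(u)-\langle\tilde Au,w\rangle,\qquad b=(\tilde A,\tilde I)\in co\mathcal A.$$

DEFINITION 2.2 *For $\ell\in\mathcal Z$ and $\lambda\in[0,1]$, the auxiliary problem $P\mathcal A(a_0,\ell,\lambda)$ is*
$$\psi_a(\lambda)+\lambda\ell(a)\to\min,\qquad a\in\mathcal A.\tag{1}$$
*Its solution $a$ satisfies the maximum principle if*
$$L_{a,\lambda}(a)+\ell(a)\le L_{a,\lambda}(b)+\ell(b)\quad\forall b\in\mathcal A.\tag{2}$$

4°. For all $a_0\in co\mathcal A$, $\lambda\in[0,1]$ and $\varepsilon>0$, problem (1) has a solution for some $\ell\in\mathcal Z$ with $|\ell|<\varepsilon$.

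5°. For each $a_0\in co\mathcal A$, the functions $\psi_a$, $a\in\mathcal A$, are equicontinuous on $[0,1]$ and have right derivatives
$$\psi_a'(\lambda)=L_{a,\lambda}(a)-L_{a,\lambda}(a_0).\tag{3}$$

The original form of 5° includes the linear term $\lambda\ell(a)$, which we do not need. We denote the remainder by
$$R_a(\lambda,\delta)=\psi_a(\lambda+\delta)-\psi_a(\lambda)-\delta\psi_a'(\lambda).$$
The additional condition concerns a family $a_\varepsilon$, $\varepsilon>0$, of solutions of auxiliary problems with the same $a_0$ and $\lambda$:
$$\inf_{0<\delta\le1-\lambda}\ \liminf_{\varepsilon\to0}\ \frac{R_{a_\varepsilon}(\lambda,\delta)}{\delta}\le0.\tag{4}$$

REMARK 2.1 The term $o(\lambda-\lambda_0)$ in formula (9) of Raitums (1994) is the remainder $R_{a_\varepsilon}(\lambda_0,\lambda-\lambda_0)$. At the end of that proof it is taken to remain $o(\lambda-\lambda_0)$ as $\varepsilon\to0$. Thus (4) asks for no more than is used there.

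REMARK 2.2 Condition (4) is automatic if $\mathcal A$ is finite, if $a_\varepsilon$ does not depend on $\varepsilon$, or if the derivatives $\psi_a'$ are equicontinuous.

THEOREM 2.1 *Assume 1°–3° and 5°. Suppose that for all $a_0\in co\mathcal A$ and $\lambda\in(0,1)$ one can choose, for every $\varepsilon>0$, a functional $\ell_\varepsilon\in\mathcal Z$ with $|\ell_\varepsilon|<\varepsilon$ and a solution $a_\varepsilon$ of $P\mathcal A(a_0,\ell_\varepsilon,\lambda)$ satisfying the maximum principle, in such a way that (4) holds. Then $P\mathcal A$ is relaxable.*

PROOF. Suppose that $F(a_0)<m$ for some $a_0\in co\mathcal A$. The functions $\psi_a$ are equicontinuous and all equal $F(a_0)$ at $0$, so $h=\inf_{a}\psi_a$ is finite and continuous. Since $h(0)=F(a_0)<m=h(1)$, we can choose $c$ and $\eta>0$ with $h(0)<c<c+\eta<h(1)$.

Let $\lambda\in(0,1)$ be the last point at which $h(\lambda)=c+\eta\lambda$, and take $a=a_\varepsilon$ for this $\lambda$. Minimality in (1) gives $\psi_a(\lambda)\le h(\lambda)+2\varepsilon$. By (2), $L_{a,\lambda}(a)-L_{a,\lambda}(b)<2\varepsilon$ for every $b\in\mathcal A$. Averaging over $b$ with the weights of $a_0$ and using (3), we get
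$$\psi_a'(\lambda)<2\varepsilon.\tag{5}$$
Hence, for every $\delta\in(0,1-\lambda]$,
$$\eta\delta<h(\lambda+\delta)-h(\lambda)\le\psi_a(\lambda+\delta)-\psi_a(\lambda)+2\varepsilon\le R_{a_\varepsilon}(\lambda,\delta)+4\varepsilon.\tag{6}$$
Letting $\varepsilon\to0$ contradicts (4). ■

REMARK 2.3 The equicontinuity in 5° may have been intended for $\psi_a'$ rather than for $\psi_a$. On that reading, with each $\psi_a$ continuous, we have $R_a(\lambda,\delta)\le\delta\omega(\delta)$ for a common modulus of continuity $\omega$, and a finite sum proves the theorem. The last two inequalities in (6) hold at every $\lambda\in(0,1)$ and give $h(\lambda+\delta)\le h(\lambda)+\delta\omega(\delta)$. Adding them for $\delta=1/N$ and $\lambda=1/N,\dots,(N-1)/N$, we obtain, for any fixed $b\in\mathcal A$,
$$m\le\psi_b(1/N)+\omega(1/N)\to F(a_0)\qquad(N\to\infty).$$

COROLLARY 2.1 *Assume 1°–5°, and let $\sup_aR_a(\lambda,\delta)\le o(\delta)$ as $\delta\to+0$ for all $a_0\in co\mathcal A$ and $\lambda\in(0,1)$. If $P\mathcal A$ is not relaxable, then some problem (1) with $\lambda\in(0,1)$ has a solution that violates the maximum principle.*

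Indeed, otherwise the solutions provided by 4° would satisfy the hypotheses of Theorem 2.1.

The same conclusion holds without any condition on the remainders if $\lambda$ is allowed to vary in 4°, as follows.

6°. For all $a_0\in co\mathcal A$, $\tau\in(0,1)$, $c\in\mathbb R$ and $\varepsilon>0$, there is $\ell\in\mathcal Z$ with $|\ell|<\varepsilon$ such that
$$\frac{\psi_a(\lambda)-c}{\lambda}+\ell(a)$$
attains its minimum over $(a,\lambda)\in\mathcal A\times[\tau,1]$.

REMARK 2.4 Under 5°, assumption 6° only asks that $g+\ell$ attain its minimum, where $g$ is the bounded function
$$g(a)=\min_{\tau\le\lambda\le1}\frac{\psi_a(\lambda)-c}{\lambda}.$$
This can be arranged if $\mathcal Z$ contains all bounded functionals: lower $g$ by $\varepsilon/2$ at one point where $g<\inf g+\varepsilon/2$.

It can also be arranged if the pairs are indexed by controls $\sigma$ from a closed bounded subset of a Hilbert space, each $\sigma\mapsto\psi_\sigma(\lambda)$ is lower semicontinuous, and $\mathcal Z$ consists of the continuous linear functionals of $\sigma$. Then $g$ is lower semicontinuous by equicontinuity. By Stegall (1978), a lower semicontinuous function bounded below on such a set attains its minimum after the addition of a suitable linear functional of arbitrarily small norm.

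THEOREM 2.2 *Assume 1°–3°, 5° and 6°. If every solution of every problem (1) with $\lambda\in(0,1)$ satisfies the maximum principle, then $P\mathcal A$ is relaxable.*

PROOF. Suppose that $F(a_0)<m$. For a small $\tau\in(0,1)$, the infimum $M$ of $\psi_a(\lambda)$ over $\mathcal A\times[\tau,1]$ is less than $m$, and it is finite by 5°. Fix $0<\eta<\tau(m-M)$ and put
$$Q(a,\lambda)=\frac{\psi_a(\lambda)-M+\eta}{\lambda}\ge\eta\qquad\text{on }\mathcal A\times[\tau,1].$$
By 6°, some $(a,\lambda)$ minimizes $Q+\ell$ with $|\ell|<\eta/2$. Here $\lambda<1$, because
$$Q(a,\lambda)\le\inf Q+\eta\le\eta/\tau+\eta<m-M+\eta\le Q(a,1).$$

Minimality in $a$ means that $a$ solves $P\mathcal A(a_0,\ell,\lambda)$, so the averaging that gave (5) yields $\psi_a'(\lambda)<\eta$. Minimality in $\lambda$ makes the right derivative $(\psi_a'(\lambda)-Q(a,\lambda))/\lambda$ of $Q(a,\cdot)$ nonnegative. Hence $\psi_a'(\lambda)\ge Q(a,\lambda)\ge\eta$, a contradiction. ■

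## 3. Optimal control for scalar and elliptic equations

We first show that 1°–5° alone do not suffice, even when every solution of every auxiliary problem with $\lambda>0$ satisfies the maximum principle.

EXAMPLE 3.1. Let $W=\mathbb R$ and $\mathcal S=\{\sigma:1<|\sigma|<2\}$. Let $\mathcal A$ consist of the pairs $(A_\sigma,I_n)$, where
$$A_\sigma u=u-\sigma,\qquad I_n(u)=u^2+\frac{\cos^2nu}{\sqrt n},\qquad\sigma\in\mathcal S,\quad n=1,2,\dots$$
Let $\mathcal Z$ consist of the bounded functionals that depend on $n$ only. Every $a_0\in co\mathcal A$ has the form $(A_{\sigma_0},I_0)$, where $|\sigma_0|<2$ and $I_0$ is a finite convex combination of the $I_n$.

*The prices differ.* The price of $P\mathcal A$ is $1$. The pairs with operator $u\mapsto u$ and functional $I_n$ belong to $co\mathcal A$ and have cost $n^{-1/2}$. So the price of $Pco\mathcal A$ is $0$.

*Assumptions 1°–3° and 5° hold.* The first three are clear, with $u(A_\sigma)=\sigma$ and $w(A_\sigma,I)=I'(\sigma)$. For $a=(A_\sigma,I_n)$ we have
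$$\psi_a(\lambda)=(1-\lambda)I_0(u)+\lambda I_n(u),\qquad u=\sigma_0+\lambda(\sigma-\sigma_0),$$
and the chain rule gives (3). Moreover,
$$|\cos^2ns-\cos^2nt|\le\min(1,n|s-t|)\le\sqrt{n|s-t|}.$$
Thus the $I_n$ are uniformly bounded and equicontinuous on $[-2,2]$, and the $\psi_a$ are equicontinuous. Since each $\ell\in\mathcal Z$ is bounded, 5° also holds with the term $\lambda\ell$ included.

Now fix $a_0$ and $\lambda\in(0,1]$. In terms of the state $u$, problem (1) reads
$$G(u)+\lambda\frac{\cos^2nu}{\sqrt n}+\lambda\ell(n)\to\min,\qquad u\in U,\quad n\ge1,\tag{7}$$
where $G(u)=(1-\lambda)I_0(u)+\lambda u^2$. The set $U=(1-\lambda)\sigma_0+\lambda\mathcal S$ is the union of two open intervals of length $\lambda$.

*Every solution satisfies the maximum principle.* Let $(u_*,n_*)$ solve (7). Since $U$ is open, the derivative of the cost in $u$ vanishes at $u_*$. This derivative is the adjoint state
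$$w=(1-\lambda)I_0'(u_*)+\lambda I_{n_*}'(u_*).$$
With $w=0$, inequality (2) becomes
$$I_{n_*}(u_*)+\ell(n_*)\le I_n(u_*)+\ell(n)\quad\forall n.$$
This follows by comparing $(u_*,n_*)$ with $(u_*,n)$ in (7).

*Assumption 4° holds.* For $\lambda=0$ take $\ell=0$. For $\lambda>0$, let $\mu$ be the minimum of $G$ on $\overline U$, and let $K$ be a Lipschitz constant of $G$ on $[-2,2]$. Put
$$G_n(u)=G(u)+\lambda n^{-1/2}\cos^2nu\ge\mu\qquad(u\in\overline U).$$
For large $n$, a zero of $\cos nu$ lies in $U$ within distance $2\pi/n$ of a minimizer of $G$ on $\overline U$. Hence
$$\inf_UG_n\le\mu+2\pi K/n.\tag{8}$$

The boundary $\partial U$ has four points. By Dirichlet's simultaneous approximation theorem, there are arbitrarily large $n$ for which the four numbers $nv$, $v\in\partial U$, are all within $\pi/4$ of multiples of $\pi$. For these $n$,
$$G_n\ge\mu+\frac{\lambda}{2\sqrt n}\quad\text{on }\partial U.\tag{9}$$

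Given $\varepsilon>0$, choose such an $n$ so large that (8) holds and
$$\frac{2\pi K}{n}<\frac\lambda2\min\Big(\varepsilon,\frac1{\sqrt n}\Big).$$
By (8) and (9), the minimum of $G_n$ on $\overline U$ is attained at some $u_*\in U$, and it is less than $\mu+\lambda\varepsilon/2$. Put $\ell(n)=0$ and $\ell(k)=\varepsilon/2$ for $k\ne n$. Every index $k\ne n$ gives a cost of at least $\mu+\lambda\varepsilon/2$, so $(u_*,n)$ solves (7).

Thus 1°–5° hold and all solutions for $\lambda\in(0,1]$ satisfy the maximum principle, yet the prices are $1$ and $0$. This refutes Theorem 2.1 and Corollary 2.1 of Raitums (1994) as printed. The example rests on three features:

(1) the oscillations have amplitude $n^{-1/2}$, which preserves equicontinuity;

(2) their slopes are of order $n^{1/2}$, which creates interior minimizers with zero adjoint state;

(3) their wavelength tends to zero, which allows (4) to fail.

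EXAMPLE 3.2. Let $W$ be a Hilbert space, and let the admissible operators be $Au=Bu-f$ with $B$ linear and
$$\|B\|\le C,\qquad\|f\|\le C,\qquad\langle Bu,u\rangle\ge\nu\|u\|^2\quad(\nu>0).$$
Let the functionals $I$ be continuous polynomials of degree at most two, with coefficients bounded in norm by $C$. These bounds pass to $co\mathcal A$, and 1°–3° follow from the Lax–Milgram lemma.

Put $B_\lambda=B_0+\lambda(B-B_0)$, and let $u_\lambda$ be the state of $a_0+\lambda(a-a_0)$. Differentiating the state equation in $\lambda$ gives
$$B_\lambda\dot u_\lambda=-(Au_\lambda-A_0u_\lambda),\qquad B_\lambda\ddot u_\lambda=-2(B-B_0)\dot u_\lambda.$$
The first identity and 3° give (3). Coercivity bounds $u_\lambda$, $\dot u_\lambda$ and $\ddot u_\lambda$, and therefore $\psi_a'$ and $\psi_a''$, uniformly in $a$ and $\lambda$. So 5° holds, and $|R_a(\lambda,\delta)|\le C_1\delta^2$ with $C_1$ independent of $a$ and $\lambda$.

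For this class, condition (4) is therefore automatic, and the theorem holds in its original wording. After a change of sign in the state equations, the elliptic Examples 3.1, 3.2 and 3.4 of Raitums (1994) belong to this class, so the correction does not affect the use of the theorem there.
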